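# Negative cycles in the labeling method: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the labeling method on a network with real arc lengths and a negative cycle reachable from the source. Cherkassky and Goldberg proved that, in whatever order the labeling operations are performed, the label of some vertex eventually falls below the length of a shortest simple path to that vertex. We give a short proof of this theorem. The proof rests on one observation: when convergent labels are measured from their limits, all sufficiently late operations on them merely copy a value from one vertex to another.

**Key words.** shortest paths – negative cycles – labeling method – real arc lengths

## 1. Introduction

In the *negative cycle problem* we are given a network with a source, and must decide whether a cycle of negative length can be reached from the source. The classical solution is the $O(nm)$-time Bellman–Ford–Moore algorithm (see *e.g.* [7]), where $n$ is the number of vertices and $m$ is the number of arcs. For recent improvements of this bound, see [5].

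The Bellman–Ford–Moore algorithm is an instance of Ford's labeling method [4], which lowers vertex labels one arc at a time. A reachable negative cycle makes the method run forever, so a stopping rule is needed. Two standard rules are to wait for a very small label and to search periodically for a cycle of parent pointers. For integral lengths both rules are easy to justify, since a finite label that changes drops by at least one. For real lengths one must exclude the possibility that the labels decrease forever by smaller and smaller amounts and stay bounded.

Cherkassky and Goldberg [2, Theorem 2] settled the real-valued case for every order of operations. Their proof, which incorporates simplifications due to Tarjan, is the simplest earlier one known to us. It attaches to each label a path recording how the label arose, and shows that these paths never repeat. It then decomposes each path into a simple path and simple cycles, and proves that all these cycles are negative. Finally, it bounds the cycle lengths away from zero and counts the cycles. Arguments that count passes (see [2, Lemma 7] and [1, Section 4]) are shorter, but they do not cover arbitrary orders, which may neglect an arc forever.

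Our proof uses no recorded paths, no decomposition, and no estimate of cycle lengths. In their place we show directly that a label with a finite limit changes only finitely often (Lemma 2). Two ingredients are borrowed. The first is to wait until only events that recur infinitely often remain. Cherkassky and Goldberg do this for vertices in their proof about parent pointers [2, Theorem 1], and we do it for arcs. The second is the potential transformation [3,6]. Our contribution is to take the limits of the labels as the potential, which turns labeling into copying.

Sections 2 and 3 fix the notation and describe the method. Section 4 proves the theorem and deduces the result on parent pointers. Section 5 is a supplement, not needed for these proofs, which obtains an explicit bound from the same idea. Section 6 contains closing comments. No proof below relies on a result from the cited papers.

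## 2. Definitions and notation

A *network* consists of a finite directed graph $G=(V,E)$, a source $s\in V$, and lengths $\ell:E\to\mathbf R$. We write $n=|V|$ and $C=\max_{a\in E}|\ell(a)|$. The length of a path or a cycle is the sum of its arc lengths, and a cycle is *negative* if this sum is below zero.

For a vertex $v$ reachable from $s$, let $\sigma(v)$ be the minimum length of a simple path from $s$ to $v$. Such a path has at most $n-1$ arcs, so $\sigma(v)\ge-(n-1)C$.

## 3. Labeling method

Each vertex $v$ has a *label* $d(v)$ and may have a *parent* $p(v)$. At the start $d(s)=0$, all other labels are $\infty$, and there are no parents. A *labeling operation* may *use* any arc $(u,v)$ with $d(u)<\infty$ and $d(u)+\ell(u,v)<d(v)$. It replaces $d(v)$ by $d(u)+\ell(u,v)$ and makes $u$ the parent of $v$. An *execution* performs such operations, in an arbitrary order, for as long as one is available.

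We write $d_t$ for the labels at *time* $t$, that is, after $t$ operations. Thus if operation $t$ uses $(u,v)$, then

$$d_t(v)=d_{t-1}(u)+\ell(u,v). \tag{1}$$

Each operation strictly decreases one label and leaves the others unchanged. By induction, only vertices reachable from $s$ receive finite labels. The next fact is standard.

**Lemma 1.** *If a negative cycle is reachable from $s$, then every execution is infinite.*

*Proof.* If no operation is available, then $d(v)\le d(u)+\ell(u,v)$ for every arc $(u,v)$ with $d(u)<\infty$. Hence all vertices reachable from $s$ have finite labels. Summing the inequalities around any reachable cycle shows that its length is nonnegative. □

## 4. Labeling method and negative cycles

The following is Theorem 2 of [2], in a form that also yields the other stopping rule.

**Theorem 1.** *Suppose that a negative cycle is reachable from $s$. Then in every execution there is a vertex $v$ with $d_t(v)\to-\infty$. In particular, $d(v)<\sigma(v)$ from some operation on.*

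The theorem follows from one lemma.

**Lemma 2.** *In an infinite execution, every label is eventually constant or tends to $-\infty$.*

*Proof.* Labels never increase, so each $d_t(v)$ has a limit $d^*(v)\in[-\infty,\infty]$. A label with limit $\infty$ is constant, so it suffices to consider the set $F$ of vertices with finite limits. Define the *excess* of $v\in F$ by

$$x_t(v)=d_t(v)-d^*(v).$$

Since $G$ is finite, there is a time $T$ at which all labels in $F$ are finite, and after which the execution uses only arcs that it uses infinitely often.

Suppose that operation $t>T$ uses an arc $(u,v)$ with $v\in F$. For this arc (1) holds at infinitely many times, and passing to the limit gives

$$d^*(v)=d^*(u)+\ell(u,v). \tag{2}$$

Therefore $u\in F$, and subtracting (2) from (1) gives

$$x_t(v)=x_{t-1}(u).$$

So after time $T$ excesses are only copied, and they all stay in the finite set $\{x_T(w):w\in F\}$. A nonincreasing sequence in a finite set is eventually constant. □

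*Proof of Theorem 1.* By Lemma 1 the execution is infinite, so some label changes infinitely often. By Lemma 2 this label tends to $-\infty$. □

Theorem 1 shows that the rule of stopping at a label below $-(n-1)C$ does stop the method. For the second rule, let $G_p$ be the graph formed by the arcs $(p(w),w)$. We recover [2, Theorem 1] by the usual argument, which is also that of [2, Lemma 4].

**Corollary 1.** *If a negative cycle is reachable from $s$, then in every execution $G_p$ contains a cycle at all sufficiently late times.*

*Proof.* Every vertex $w$ with a parent satisfies

$$d(w)\ge d(p(w))+\ell(p(w),w). \tag{3}$$

Indeed, (3) holds just after $w$ is updated, and until the next update of $w$ the left side is fixed and the right side cannot increase.

Take $v$ from Theorem 1 and any time at which $d(v)<\sigma(v)$. If $G_p$ is acyclic, following parents from $v$ leads to a vertex with a finite label and no parent. This vertex has never been updated, so it is $s$ and its label is $0$. Summing (3) along the resulting simple path from $s$ to $v$ gives $d(v)\ge\sigma(v)$, a contradiction. □

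## 5. Number of labeling operations

Theorem 2 of [2] states no bound on the number of operations, but its proof implies one that depends on the lengths. Our limit argument supplies no number. However, copying can also be used without limits, and it then gives an explicit bound.

By a *circuit* we mean a simple cycle of $G$ with arc directions ignored; a loop and a pair of opposite arcs count as circuits. Traverse a circuit, adding the lengths of forward arcs and subtracting those of backward arcs, and call the result its *signed length*. If $G$ has a negative cycle, some signed length is nonzero. Let $\gamma$ be the least absolute value of a nonzero signed length.

**Theorem 2.** *If a negative cycle is reachable from $s$, then in every execution, at every time $t\ge n^3(1+2nC/\gamma)$, some label is below $-(n-1)C$.*

*Proof.* Divide the execution into blocks of $n^2$ operations. At most $n-1$ blocks make an infinite label finite. Consider any other block, and let $U$ be the set of arcs it uses.

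Suppose that all circuits in $U$ have signed length zero. Then there is a function $\pi:V\to\mathbf R$ with $\pi(v)=\pi(u)+\ell(u,v)$ for all $(u,v)\in U$: define it along a spanning forest of $U$. By (1), the block only copies finite values of $d-\pi$. There are at most $n$ such values, so each label drops at most $n-1$ times. This is impossible in a block of $n^2$ operations.

Hence $U$ contains a circuit with nonzero signed length. Use (1) to write each of its arc lengths as a difference of labels held during the block. In the signed sum, each vertex of the circuit contributes the difference of two of its own labels. Therefore the finite labels drop by at least $\gamma$ in total during the block.

By induction, the $k$th vertex to have a finite label starts with a label of at most $(k-1)C$. If no label is below $-(n-1)C$ at time $t$, the finite labels have thus dropped by at most $2n^2C$ in total. It follows that $\lfloor t/n^2\rfloor\le n-1+2n^2C/\gamma$, and so $t<n^3(1+2nC/\gamma)$. □

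*Remark 1.* The bound implicit in [2] depends on the negative simple cycle whose length is closest to zero. Since $\gamma$ may be much smaller than the absolute value of that length, we do not claim that Theorem 2 always gives the better bound.

## 6. Concluding remarks

Lemma 2 makes no assumption about cycles, and it also gives the classical termination theorem. If no negative cycle is reachable from $s$, then by induction each label is at least the distance from $s$. No label can tend to $-\infty$, so every execution is finite.

The proof uses the convergence of monotone sequences. Some property of the reals beyond the rules of addition and order is necessary, because Theorem 1 fails for lengths in $\mathbf Z^2$ with the lexicographic order. Give $(s,a)$ length $(1,0)$, give $(b,a)$ length $(0,-1)$, and give $(s,c)$, $(c,a)$, and $(a,b)$ length $(0,0)$. Then $\sigma$ is $(0,0)$ at every vertex. The execution that uses $(s,a)$ and then alternates between $(a,b)$ and $(b,a)$ runs forever, yet it never produces a label below $(0,0)$.
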